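\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\thv}{{\theta_\star}}
\newcommand{\f}[2][w]{\psi^{#1}\langle #2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Convergence to the minimizing set]{Maximum likelihood can converge to the minimizing set of the asymptotic normalized log-likelihood}
\author{Claude}
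\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62F12, 62M10; Secondary 37H15, 60J05}
\keywords{consistency, invertibility, Lyapunov exponent, maximum likelihood, observation-driven models, spectral averaging}

\begin{abstract}
For observation-driven time series, Douc, Roueff and Sim identified the maximizing set of the asymptotic normalized log-likelihood assuming only continuity, a unique invariant distribution and convergence of the filter from one initial state. We show that these assumptions do not imply consistency, even when much strengthened. We give a real-analytic, identifiable, uniformly ergodic model on the circle, with compact parameter set, whose filter converges exponentially fast almost surely for each parameter and each initial state. Its normalized log-likelihood has a continuous pointwise limit, maximal only at the true parameter. Yet, when a drift is the only unknown, the conditional maximum likelihood estimator converges to the set where this limit is \emph{minimal}, whatever the true parameter. When a concentration parameter is unknown too, its estimate eventually equals the upper end of its range for every initial distribution, the stationary one included. Both facts follow from explicit formulas for the limiting suprema of the log-likelihood, which we prove for invertible M\"obius recursions on the circle with unknown drift and a positive Lipschitz noise density.
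\end{abstract}

\maketitle

\section{Introduction}

Consistency of the maximum likelihood estimator (MLE) in a time series model is usually proved in two steps. One shows first that the estimator approaches the set where the limit of the normalized log-likelihood is maximal. One shows next that this set lies in the class $[\thv]$ of parameters that give the observations the same law as the true parameter $\thv$.

Douc, Roueff and Sim \cite{DRS} found that the second step needs very little. Consider an observation-driven model: the state evolves by $X_{k+1}=\psi^\theta_{Y_k}(X_k)$ and, given the past, $Y_k$ has the positive density $g^\theta(X_k;\cdot)$. Write $\f[\theta]{y_{j:k}}=\psi^\theta_{y_k}\circ\dots\circ\psi^\theta_{y_j}$. Their assumptions are the following.
\begin{itemize}[leftmargin=4em]
\item[(K-1)] For each $\theta$, the chain $(X_k,Y_k)$ has exactly one invariant probability.
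\item[(C-1)] For each $\theta\ne\thv$ there is an $x$ for which $\f[\theta]{Y_{-m:0}}(x)$ has an almost sure limit $X_1^\theta$ as $m\to\infty$, the data being stationary under $\thv$.
\item[(C-2,3)] The functions $g^\theta(x;y)$ and $\psi^\theta_y(x)$ are continuous in $x$.
\end{itemize}
Under these conditions, every maximizer of $\theta\mapsto\PE[\ln g^\theta(X_1^\theta;Y_1)]$ belongs to $[\thv]$; at $\theta=\thv$ this contrast is defined with the true conditional density of $Y_1$ given $Y_{-\infty:0}$. See \cite[Section~4.2]{DRS}.

For the first step they turn to \cite{Handy}, which requires a uniform contraction. Our question is whether their theorem can be improved into a consistency theorem under assumptions of its own kind. The following example shows that it cannot. Throughout, $\T$ is the unit circle of the complex plane and $\nu$ is its uniform probability.

\begin{example}\label{ex:poisson}
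Fix $r\in(0,1)$. Let the state and the observations take values in $\T$, with
\begin{equation}\label{eq:model}
X_{k+1}=w\,\frac{X_k-rY_k}{1-r\bar Y_kX_k}\;,\qquad Y_k=X_kU_k\;.
\end{equation}
The $U_k$ are independent and identically distributed (i.i.d.) with density proportional to $|u-r|^{-2\gamma}$, a member of the family of \cite{JP}. The parameter is $\theta=(w,\gamma)$. The drift $w$ ranges over a closed arc of positive length, and the concentration $\gamma$ over $[\gamma_1,\gamma_2]\subset(0,1/2)$. In angular terms, $Y_k$ is a noisy reading of $X_k$, and the state is pushed away from this reading and then rotated.

The model is real-analytic, identifiable and uniformly ergodic, and $\ln g^\theta$ is bounded. Condition (C-1) holds for every $x$ at an exponential rate, and at $\theta=\thv$ the limit is the true state. For every initial distribution, the normalized log-likelihood converges pointwise to a continuous function $\ell$ whose only maximizer is $\thv$. Nevertheless, Theorem~\ref{thm:example} gives the following for \emph{every} $\thv$, almost surely.
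\begin{enumerate}[label=-]
\item If $\gamma$ is known, the MLE computed from a fixed initial state converges to $\argmin\ell$.
\item If $\gamma$ is unknown, its estimate equals $\gamma_2$ for all large $n$, simultaneously for all initial distributions. In particular, the exact stationary MLE is inconsistent whenever $\gamma_\star<\gamma_2$, however small the parameter set.
\end{enumerate}
With the same recursion and $\gamma_2<0$, the MLE is consistent.
\end{example}

The consistency theorems that we know for observation-driven models rest on uniform forgetting. It is obtained from a deterministic contraction in \cite{Handy}, and from conditions of the type $\PE[\ln\sup_x|\partial_x\psi^\theta_{Y_0}(x)|]<0$ in \cite{SM,Win,BGKW}; see also \cite{DDM} and the recent work \cite{LP}. The known obstructions concern filters that are not invertible \cite{Sor}, dynamics of positive entropy \cite{MN}, or unbounded densities, as in the i.i.d.\ example of \cite{Fer}. None of these features occurs in Example~\ref{ex:poisson}. We know of no earlier example of inconsistency in a smooth, compact, ergodic model whose filter is exponentially stable from each initial state at each parameter.

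The phenomenon does not depend on this particular noise.

\begin{example}\label{ex:vm}
Keep \eqref{eq:model} and give $U_k$ the von Mises density, proportional to $\rme^{\kappa\operatorname{Re}u}$, with $\theta=(w,\kappa)$. To first order in $r$, the update is the sine update of the score-driven circular models of \cite{HHPT}, with a negative gain. (M\"obius maps are used for circular time series in \cite{Kato}.) For small positive $\kappa$, the conditional MLE and the exact MLE are both inconsistent at every interior parameter; see Proposition~\ref{prop:vm}.
\end{example}

The explanation is that \eqref{eq:model} has a second stationary solution, which is repelling and depends on the present and future observations. Since it has seen $Y_k$, it may fit $Y_k$ better than the true state does. At a fixed parameter the filter never follows it. However, every arc contains data-dependent drifts at which the filter follows it for a positive fraction of the time. We compute exactly what the likelihood gains from these drifts.

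Exceptional parameters of this kind are known in the theory of Anderson localization. The closest earlier work is that of Gorodetski and Kleptsyn \cite{GK}, who proved, following Goldsheid, that products of i.i.d.\ matrices depending monotonically on a parameter undergo cancellations at such values. Lemma~\ref{lem:res}\ref{it:close} below is a version of their cancellation theorem. We give a short direct proof based on spectral averaging, an idea due to Kotani and to Simon and Wolff \cite{SW}. Our contributions are the formulas for the likelihood (Theorem~\ref{thm:main}) and the counterexamples.

Section~\ref{sec:general} contains the general result, and Section~\ref{sec:appl} applies it to the two examples. Section~\ref{sec:positive} delimits the failure: consistency returns if (C-1) is made uniform in $x$ on compact spaces or, in Example~\ref{ex:poisson}, if the likelihood is maximized over grids of subexponential size. Two technical proofs are left to Appendix~\ref{sec:app}.

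\section{A general approach to the supremum of the likelihood}\label{sec:general}

\subsection{General setting and notation: M\"obius recursions}

Let $\D$ be the open unit disc. For $a,b\in\D$ and $x\in\T$, set
\[
m_a(z)=\frac{z-a}{1-\bar az}\;,\qquad P(a,x)=\frac{1-|a|^2}{|x-a|^2}\;,
\]
and define the hyperbolic distance $\varrho$ by
\begin{equation}\label{eq:dist}
\sinh^2\frac{\varrho(a,b)}2=\frac{|a-b|^2}{(1-|a|^2)(1-|b|^2)}\;.
\end{equation}
An automorphism of $\D$ has the form $M=t\,m_a$ with $t\in\T$ and $a=M^{-1}(0)$, and it preserves $\varrho$. For $x,x'\in\T$ and $|z|\le1$,
\begin{gather}
|M'(x)|=P(a,x)\;,\qquad |M(z)-M(0)|=\frac{|z|\,(1-|a|^2)}{|1-\bar az|}\;,\label{eq:mob1}\\
|M(x)-M(x')|^2=|M'(x)|\,|M'(x')|\,|x-x'|^2\;.\label{eq:mob2}
\end{gather}
Put $D(M)=\varrho(0,M(0))=\varrho(0,a)$. This quantity is subadditive under composition, and is unchanged when $M$ is composed with rotations. The range of $\ln|M'|$ on $\T$ is $[-D(M),D(M)]$, and $\rme^{-D(M)}\le1-|a|^2\le4\rme^{-D(M)}$.

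\begin{definition}
Fix $r\in(0,1)$ and let $\psi^w_y=w\,m_{ry}$ for $w,y\in\T$. A \emph{M\"obius model} is given by \eqref{eq:model}, where $w=w(\theta)$ and the $U_k$ are i.i.d.\ with density $f^\theta$ with respect to $\nu$. Thus $g^\theta(x;y)=f^\theta(y\bar x)$.
\end{definition}

Note that $D(\psi^w_y)=\delta:=\ln\frac{1+r}{1-r}$ and that $\psi^w_{ty}(tz)=t\,\psi^w_y(z)$ for $t\in\T$. We use the following assumptions.
\begin{enumerate}[label=(M-\arabic*),leftmargin=4em]
\item\label{M1} $(\Theta,\Delta)$ is a compact metric space, $w(\cdot)$ is continuous, $(\theta,u)\mapsto f^\theta(u)$ is continuous and positive, and each $f^\theta$ is Lipschitz.
\item\label{M2} For all $\theta$, $\int\ln P(r,u)\,f^\theta(u)\,\nu(\rmd u)<0$.
\item\label{M3} The image under $w(\cdot)$ of any nonempty open subset of $\Theta$ contains an arc of positive length.
\item\label{M4} The map $\theta\mapsto(w(\theta),f^\theta)$ is one-to-one, and each $f^\theta$ has a unique mode, which does not depend on $\theta$.
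\end{enumerate}

\begin{remark}
Assumption \ref{M2} is invertibility: the recursion contracts on average along the true state. Assumption \ref{M3} says that the drift is unknown. Assumption \ref{M4} serves only for identifiability.
\end{remark}

We have $X_{k+1}=X_k\,w\,(1-rU_k)/(1-r\bar U_k)$, so the state is a random walk on $\T$. Its step is a nonconstant real-analytic function of $U_k$ and hence has a density. The two-step density is then bounded below on an arc, and some higher convolution power is bounded below on $\T$. By Doeblin's condition, $(X_k,Y_k)$ is uniformly ergodic, with invariant law $\nu(\rmd x)g^\theta(x;y)\nu(\rmd y)$. In particular (K-1) holds.

We fix $\thv$, put $w_\star=w(\thv)$, and denote by $\PP$ the law of the two-sided stationary chain under $\thv$. It is mixing, and invariant under a common rotation of all coordinates. Almost sure statements refer to $\PP$. We write $\bP_x$ for the law of $Y_{1:\infty}$ given $X_1=x$ under $\thv$, and $\bP_\nu=\int\bP_x\,\nu(\rmd x)$.

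For $x\in\T$ and a probability $\xi$ on $\T$, the log-likelihoods are
\[
L_{x,n}(\theta)=\sum_{k=1}^n\ln g^\theta\big(\f[w(\theta)]{Y_{1:k-1}}(x);Y_k\big)\;,\qquad
L_{\xi,n}(\theta)=\ln\int\rme^{L_{x,n}(\theta)}\,\xi(\rmd x)\;.
\]
We let $\hat\theta_{x,n}$ and $\hat\theta_{\xi,n}$ be arbitrary maximizers. The first is the \emph{conditional} MLE, and $\hat\theta_{\nu,n}$ is the \emph{exact} MLE. We also set
\[
D_n(w)=D(\f{Y_{1:n}})\;,\qquad G_n(w,x)=\ln\big|\f{Y_{1:n}}'(x)\big|\;.
\]

We now construct the two stationary solutions. For $y\in\T^{\mathbb Z}$ and $w\in\T$, let
\[
A_m=\f{y_{1-m:0}}\;,\quad B_m=\f{y_{1:m}}\;,\quad a_m=A_m(0)\;,\quad b_m=B_m^{-1}(0)\;,
\]
and let $\lambda(w)=\lim_n\PE[D_n(w)]/n$. Call $y_{-\infty:0}$ \emph{$w$-regular} if $D(A_m)/m\to\lambda(w)$, and call $y_{1:\infty}$ \emph{$w$-regular} if $D(B_m)/m\to\lambda(w)$. Rotating a half-sequence preserves regularity. By Kingman's theorem, for each $w$ both halves of $Y$ are almost surely $w$-regular.

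Suppose that $\lambda(w)>0$. Since $a_{m+1}=A_m(z)$ with $|z|=r$, \eqref{eq:mob1} gives $|a_{m+1}-a_m|\le\frac r{1-r}(1-|a_m|^2)$, and likewise for $b_m$. For regular half-sequences, $a_m$ and $b_m$ therefore converge to points $x^+$ and $x^-$ of $\T$, and
\begin{equation}\label{eq:rates}
1-|a_m|^2,\quad|x^+-a_m|,\quad1-|b_m|^2,\quad|x^--b_m|\quad\text{are all }\rme^{-\lambda(w)m+o(m)}\;.
\end{equation}
Rotating $y_{1:\infty}$ by $t$ multiplies $x^-$ by $t$. Applying the construction to $Y_{-\infty:k-1}$ and to $Y_{k:\infty}$ defines $X^+_k(w)$ and $X_k^-(w)$. Both sequences satisfy $X^\pm_{k+1}=\psi^w_{Y_k}(X_k^\pm)$, because $\psi^w_y$ is a homeomorphism of the closed disc.

\begin{proposition}\label{prop:filter}
Assume \ref{M1} and \ref{M2}.
\begin{enumerate}[label=(\roman*)]
\item\label{it:lambda} The function $\lambda$ is positive and continuous on $\T$.
\item\label{it:pm} For all $w$, $\PE[\ln P(rY_1,X_1^\pm(w))]=\mp\lambda(w)$ and $X_1^+(w)\ne X_1^-(w)$ a.s. Moreover $X_1^+(w_\star)=X_1$ a.s.
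\item\label{it:forget} For all $w$ and $x$, almost surely, $G_n(w,x)/n\to-\lambda(w)$ and
\[
|\f{Y_{1-n:0}}(x)-X_1^+(w)|+|\f{Y_{1:n}}(x)-X_{n+1}^+(w)|\le\rme^{-\lambda(w)n+o(n)}\;.
\]
\item\label{it:ac} For all $x$, the measures $\bP_x$ and $\bP_\nu$ are equivalent.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:app1}. In particular, (C-1), (C-2) and (C-3) hold.

\subsection{Main result}

Write $\lambda(\theta)$ for $\lambda(w(\theta))$, and define
\begin{gather*}
\ell_\pm(\theta)=\PE\big[\ln g^\theta\big(X_1^\pm(w(\theta));Y_1\big)\big]\;,\qquad \ell_0=\tfrac12(\ell_++\ell_-)\;,\\
\ell_{\rm cond}=\max(\ell_+,\ell_-)\;,\qquad\ell_{\rm exact}=\max(\ell_+,\ \ell_0,\ \ell_--\lambda)\;.
\end{gather*}
The function $\ell_+$ is the contrast of \cite{DRS}.

\begin{theorem}\label{thm:main}
Assume \ref{M1} and \ref{M2}. Then $\ell_+$ and $\ell_-$ are continuous, and the following assertions hold for every $x\in\T$.
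\begin{enumerate}[label=(\roman*)]
\item\label{it:point} For each $\theta$, almost surely,
\[
n^{-1}L_{x,n}(\theta)\to\ell_+(\theta)\;,\qquad n^{-1}L_{\nu,n}(\theta)\to\max(\ell_+,\ell_--\lambda)(\theta)\;.
\]
If the two limits agree, then $n^{-1}L_{\xi,n}(\theta)\to\ell_+(\theta)$ a.s.\ for each $\xi$. Under \ref{M4}, $\thv$ is the only maximizer of $\ell_+$, and $[\thv]=\{\thv\}$.
\item\label{it:sup} Assume also \ref{M3}. For each nonempty open $O\subset\Theta$, almost surely,
\begin{align}
\sup_{O}\ n^{-1}L_{x,n}&\longrightarrow\sup_O\ \ell_{\rm cond}\;,\label{eq:cond}\\
\sup_{O}\ n^{-1}L_{\nu,n}&\longrightarrow\sup_O\ \ell_{\rm exact}\;,\label{eq:exact}\\
\sup_{O}\ \min_{x'\in\T}\,n^{-1}L_{x',n}&\longrightarrow\sup_O\ \ell_0\;.\label{eq:worst}
\end{align}
Consequently, $\hat\theta_{x,n}$ converges a.s.\ to the maximizing set of $\ell_{\rm cond}$, and $\hat\theta_{\nu,n}$ to that of $\ell_{\rm exact}$.
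\end{enumerate}
\end{theorem}

\begin{remark}
Each term describes a behavior of the filter. Following $X^+$ yields $\ell_+$. Following $X^-$ from the start yields $\ell_-$. This is free if the drift is tuned to a given $x$, and it costs $\lambda$ per step if $x$ is averaged over. The term $\ell_0$ comes from drifts at which the second half of the sample undoes the contraction produced by the first half. Nearly all initial states then follow $X^+$ until time $n/2$ and $X^-$ afterwards, so averaging costs nothing.
\end{remark}

The proof rests on two lemmas. The first compares the log-likelihood with the log-derivative of the filter, uniformly over all orbits. It is proved in Appendix~\ref{sec:app2}.

\begin{lemma}\label{lem:lin}
Assume \ref{M1} and \ref{M2}. Let $\theta_0\in\Theta$, and define $c$ and $s$ by $\ell_\pm(\theta_0)=c\mp s\lambda(\theta_0)$. For each $\epsilon>0$ there is an open neighborhood $V$ of $\theta_0$ such that, almost surely,
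\begin{gather}
\limsup_n\ n^{-1}\sup_{\theta\in V}\,\max_{x\in\T}\big|L_{x,n}(\theta)-nc-sG_n(w(\theta),x)\big|\le\epsilon\;,\label{eq:lin}\\
\limsup_n\ n^{-1}\sup_{\theta\in V}D_n(w(\theta))\le\lambda(\theta_0)+\epsilon\;.\label{eq:upper}
\end{gather}
\end{lemma}

The second supplies the exceptional drifts. It is proved in Section~\ref{sec:res}.

\begin{lemma}\label{lem:res}
Assume \ref{M1} and \ref{M2}. Let $J$ be a closed arc with $\nu(J)>0$, and let $x\in\T$. Almost surely,
\begin{enumerate}[label=(\roman*)]
\item\label{it:close} $n^{-1}\min_{w\in J}D_n(w)\to0$;
\item\label{it:repel} $\liminf_nn^{-1}\max_{w\in J}G_n(w,x)\ge\min_J\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta_0,c,s,\epsilon,V$ as in Lemma~\ref{lem:lin}, and put $\lambda_0=\lambda(\theta_0)$. Choosing $x=X_1^\pm(w(\theta))$ in \eqref{eq:lin} and using the ergodic theorem, we get $|\ell_\pm(\theta)-c\pm s\lambda(\theta)|\le\epsilon$ on $V$. Since $\lambda$ is continuous, $\ell_\pm$ is continuous at $\theta_0$.

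Up to absolute constants, $P(a,x)$ is comparable to $\eta/(\eta+t)^2$, where $\eta=1-|a|$ and $t\in[0,\pi]$ is the angle between $x$ and $a$. Integrating in $t$ gives, with $\beta=\max(-s,s-1)$,
\[
\ln\int P(a,x)^s\,\nu(\rmd x)=\beta\,\varrho(0,a)+O\big(\ln(2+\varrho(0,a))\big)\;.
\]
Note that $|\beta|\le|s|$ and $D_n\le n\delta$. Hence, by \eqref{eq:lin}, uniformly in $\theta\in V$ and up to an error of at most $\epsilon n+o(n)$, we have with $w=w(\theta)$
\begin{equation}\label{eq:three}
\begin{gathered}
L_{x,n}(\theta)\approx nc+sG_n(w,x)\;,\qquad L_{\nu,n}(\theta)\approx nc+\beta D_n(w)\;,\\
\min_{x'}L_{x',n}(\theta)\approx nc-|s|D_n(w)\;.
\end{gathered}
\end{equation}

\emph{Proof of \ref{it:point}.} Take $\theta=\theta_0$ in \eqref{eq:three} and let $\epsilon\to0$. The two limits are $c-s\lambda_0$ and $c+\beta\lambda_0$, as claimed.

For a general $\xi$, Jensen's inequality, Fubini's theorem and bounded convergence give $\liminf n^{-1}L_{\xi,n}(\theta)\ge\ell_+(\theta)$. Averaging $\rme^{L_{\xi,n}}$ over a common rotation of the data gives $\rme^{L_{\nu,n}}$, which is rotation invariant. Hence $\PE[\rme^{L_{\xi,n}(\theta)-L_{\nu,n}(\theta)}]=1$. By the Borel--Cantelli lemma, $L_{\xi,n}(\theta)\le L_{\nu,n}(\theta)+2\ln n$ eventually, which gives the matching upper bound.

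By Proposition~\ref{prop:filter}\ref{it:pm}, $\ell_+(\thv)-\ell_+(\theta)$ is the expected Kullback--Leibler divergence between $g^\thv(X_1;\cdot)$ and $g^\theta(X_1^+(w(\theta));\cdot)$. Suppose that it vanishes and that \ref{M4} holds. The two densities then have the same mode, so $X_k^+(w(\theta))=X_k$ a.s.\ for all $k$, and $f^\theta=f^\thv$. The recursion gives $w(\theta)=w_\star$, so $\theta=\thv$. Finally, if some $\theta\ne\thv$ belonged to $[\thv]$, we could exchange the roles of the two parameters. The almost sure limit of $n^{-1}(L_{x,n}(\thv)-L_{x,n}(\theta))$ would then be both positive and negative.

\emph{Proof of \ref{it:sup}.} Shrink $V$ so that $\lambda\ge\lambda_0-\epsilon$ on it, and choose a closed arc $J\subset w(V)$ of positive length. By Lemma~\ref{lem:res}\ref{it:close}, $n^{-1}\inf_{w(V)}D_n\to0$. Moreover, all limit points of
\[
n^{-1}\sup_{w(V)}D_n\;,\qquad n^{-1}\sup_{w(V)}\big(-G_n(\cdot,x)\big)\;,\qquad n^{-1}\sup_{w(V)}G_n(\cdot,x)
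\]
lie in $[\lambda_0-\epsilon,\lambda_0+\epsilon]$. The upper bound follows from \eqref{eq:upper} and $|G_n|\le D_n$. The lower bound follows by taking $w=w(\theta_0)$ for the first two sequences, and from Lemma~\ref{lem:res}\ref{it:repel} for the third.

Insert this in \eqref{eq:three}. For $O=V$, the limit points of the left-hand sides of \eqref{eq:cond}, \eqref{eq:exact} and \eqref{eq:worst} are within $(1+|s|)\epsilon$ of, respectively,
\[
c+|s|\lambda_0=\ell_{\rm cond}(\theta_0)\;,\qquad c+\max(\beta,0)\lambda_0=\ell_{\rm exact}(\theta_0)\;,\qquad c=\ell_0(\theta_0)\;.
\]
Both $\epsilon$ and $V$ can be taken arbitrarily small. For a general $O$, taking $\theta_0\in O$ and $V\subset O$ gives the lower bounds. Covering the closure of $O$ by finitely many such neighborhoods gives the upper bounds, by continuity of the three limit functions.

For the last assertion, compare $O=\Theta$ with the set of points at distance greater than $1/j$ from the relevant maximizing set, for $j=1,2,\dots$
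\end{proof}

\subsection{Construction of the exceptional drifts}\label{sec:res}

The idea is to rotate all observations after a given time by the same angle. For a set of angles of measure at least $\nu(J)$, some drift in $J$ then places the filter exactly on the repelling solution.

\begin{proof}[Proof of Lemma~\ref{lem:res}]
\emph{Step 1: averaging.} Let $\mathcal S$ be the class of functions that are continuous on $\overline\D$, holomorphic in $\D$ and bounded by $1$. If $h\in\mathcal S$, then $w\mapsto w\,m_{ry}(h(w))$ belongs to $\mathcal S$ and vanishes at $0$. Hence, for $m,k\ge1$, the functions $w\mapsto a_m$ and $w\mapsto\f{y_{1:k}}(x)$ extend from $\T$ to elements of $\mathcal S$ that vanish at $0$. For $w\in\T$, the complex conjugate of $(\psi^w_y)^{-1}(z)$ is $m_{-r\bar y}(w\bar z)$. So $w\mapsto\bar b_m$ also extends to an element of $\mathcal S$.

Now let $\Xi:\T\to\T$ be a $\nu$-a.e.\ limit of functions $h_m\in\mathcal S$ with $h_m(0)=0$. The mean value property gives $\int h_m^j\,\rmd\nu=0$ for $j\ge1$. Hence $\int\Xi^j\,\rmd\nu=0$ for all $j\ne0$, so $\Xi$ preserves $\nu$ (this is L\"owner's lemma). In particular, for a Borel set $S\subset\T$,
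\begin{equation}\label{eq:lowner}
\Xi(w)\in S\ \text{ for $\nu$-a.e.\ }w\in J\quad\Longrightarrow\quad\nu(S)\ge\nu(J)\;.
\end{equation}

\emph{Step 2: proof of \ref{it:close}.} Define
\[
\phi_m(y)=m^{-1}\min_{w\in J}D(\f{y_{1-m:m}})\;,\qquad\mathcal E=\{y:\phi_m(y)\to0\}\;.
\]
Let $\mathbf Q$ be the product of the law of $Y_{-\infty:0}$ and of $\bP_\nu$. It is invariant under the maps $y\mapsto y^t=(y_{-\infty:0},\,ty_{1:\infty})$, $t\in\T$. By Fubini's theorem, for $\mathbf Q$-a.e.\ $y$, both halves of $y$ are $w$-regular for $\nu$-a.e.\ $w$. Fix such a $y$ and set
\[
\Xi(w)=\lim_ma_m\bar b_m=x^+\,\overline{x^-}\;.
\]

Take $w\in J$ for which both halves are regular, and let $t=\Xi(w)$. Then $tx^-=x^+$, so $|a_m-tb_m|\le\rme^{-\lambda(w)m+o(m)}$ by \eqref{eq:rates}. By invariance of $\varrho$, \eqref{eq:dist} and \eqref{eq:rates},
\[
D(\f{y^t_{1-m:m}})=\varrho(a_m,tb_m)=o(m)\;.
\]
Thus $y^t\in\mathcal E$. By \eqref{eq:lowner}, $\nu\{t:y^t\in\mathcal E\}\ge\nu(J)$, and integrating in $y$ gives $\mathbf Q(\mathcal E)\ge\nu(J)$. Under $\PP$, the conditional law of $Y_{1:\infty}$ given $Y_{-\infty:0}$ is $\bP_{X_1}$. So the law of $Y$ is equivalent to $\mathbf Q$ by Proposition~\ref{prop:filter}\ref{it:ac}, and $\PP(Y\in\mathcal E)>0$.

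By Egorov's theorem, $\phi_m\to0$ uniformly on a set $\mathcal E'$ with $\PP(Y\in\mathcal E')>0$. By the ergodic theorem, the integers $k\ge1$ such that $(Y_{k+j})_{j\in\mathbb Z}\in\mathcal E'$ have a positive density. The largest such $k\le n/2$ therefore satisfies $n-2k=o(n)$, and
\[
\min_JD_n\le\min_JD_{2k}+(n-2k)\delta\le k\sup_{\mathcal E'}\phi_k+(n-2k)\delta=o(n)\;.
\]

\emph{Step 3: proof of \ref{it:repel}.} Let $\mathcal E_x$ be the Borel set of sequences $y_{1:\infty}$ for which \ref{it:repel} holds. Fix $k\ge1$ and $y_{1:k}$, and let $C$ be the set of continuations $y'$ such that $(y_{1:k},y')\in\mathcal E_x$.

For $\bP_\nu$-a.e.\ $y'$, the point $x^-$ associated with $y'$ is defined for $\nu$-a.e.\ $w$, and Step~1 applies to
\[
\Xi(w)=\f{y_{1:k}}(x)\ \overline{x^-}\;.
\]
Suppose that $w\in J$, that $y'$ is $w$-regular, and that $t=\Xi(w)$. Then $\f{y_{1:k}}(x)=tx^-$. By \eqref{eq:rates}, the derivative of $\f{ty'_{1:m}}$ at this point has modulus $P(b_m,x^-)=\rme^{\lambda(w)m+o(m)}$. Hence $ty'\in C$. By \eqref{eq:lowner} and the rotation invariance of $\bP_\nu$, we get $\bP_\nu(C)\ge\nu(J)$.

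Since $\bP_\nu\ll\bP_1$, there is a $p>0$ such that $\bP_\nu(C')\ge\nu(J)$ implies $\bP_1(C')\ge p$ for every Borel set $C'$. By rotation, the same $p$ works for all $\bP_{x'}$. The Markov property now gives $\PP(Y_{1:\infty}\in\mathcal E_x\mid Y_{1:k})\ge p$ for all $k$. By L\'evy's zero-one law, this event has probability one.
\end{proof}

\section{Application to circular time series}\label{sec:appl}

In this section $J$ is a closed arc of positive length, possibly the whole circle.

\subsection{An exactly solvable model}

In Example~\ref{ex:poisson}, we have $f^\theta(u)=P(r,u)^\gamma\rme^{-\zeta(\gamma)}$, where $\zeta(\gamma)=\ln\int P(r,u)^\gamma\,\nu(\rmd u)$. Since $P(r,y\bar x)=|(\psi^w_y)'(x)|$, the chain rule gives
\begin{equation}\label{eq:solvable}
L_{x,n}(w,\gamma)=-n\zeta(\gamma)+\gamma\,G_n(w,x)\;.
\end{equation}

\begin{theorem}\label{thm:example}
Consider this model on $\Theta=J\times[\gamma_1,\gamma_2]$, where $\gamma_1\le\gamma_2<1/2$ and $0\notin[\gamma_1,\gamma_2]$. Then \ref{M1}--\ref{M4} hold, and for every $\thv\in\Theta$ we have the following.
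\begin{enumerate}[label=(\roman*)]
\item\label{it:ex1} For each $\theta=(w,\gamma)$ and each $\xi$,
\[
n^{-1}L_{\xi,n}(\theta)\to\ell(\theta):=-\zeta(\gamma)-\gamma\lambda(w)\quad\text{a.s.}
\]
The function $\ell$ is continuous, $\thv$ is its only maximizer, and $[\thv]=\{\thv\}$.
\item\label{it:ex2} If $0<\gamma_1=\gamma_2$, then $\thv\notin\argmin_\Theta\ell$ and, for each $x$,
\[
\lim_{n\to\infty}\Delta\Big(\hat\theta_{x,n}\,,\ \argmin_{\Theta}\ell\Big)=0\quad\text{a.s.}
\]
\item\label{it:ex3} If $0<\gamma_1<\gamma_2$, then almost surely there is an $n_0$ such that, for all $n\ge n_0$ and all $\xi$, every maximizer $(\hat w,\hat\gamma)$ of $L_{\xi,n}$ has $\hat\gamma=\gamma_2$.
\item\label{it:ex4} If $\gamma_2<0$, then $\hat\theta_{\xi,n}\to\thv$ a.s.\ for each $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\zeta$ is strictly convex, and the change of variable $u\mapsto m_r(u)$ shows that $\zeta(\gamma)=\zeta(1-\gamma)$. Hence $\zeta'<0$ on $(-\infty,1/2)$. The integral in \ref{M2} equals $\zeta'(\gamma)$, so \ref{M2} holds. The mode of $f^\theta$ is $1$ if $\gamma>0$ and $-1$ if $\gamma<0$, and the remaining assumptions are clear. By Proposition~\ref{prop:filter}\ref{it:pm},
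\[
\ell_\pm(\theta)=-\zeta(\gamma)\mp\gamma\lambda(w)\;,\qquad\ell_0(\theta)=-\zeta(\gamma)\;.
\]
As $\gamma<1/2$, we have $\ell_--\lambda<\ell_+$. So \ref{it:ex1} follows from Theorem~\ref{thm:main}\ref{it:point}.

In case \ref{it:ex2}, $\ell_{\rm cond}=\ell_-=-2\zeta(\gamma_1)-\ell$. The maximizers of $\ell_{\rm cond}$ are thus the minimizers of $\ell$, and Theorem~\ref{thm:main}\ref{it:sup} applies. The unique maximizer $\thv$ of $\ell$ is not a minimizer, since $\Theta$ is not a single point.

In case \ref{it:ex3}, apply \eqref{eq:worst} with $O=\Theta$. It gives random variables $\epsilon_n\ge0$, tending to $0$ a.s., such that for all $\xi$,
\[
\max_\Theta L_{\xi,n}\ge-n\zeta(\gamma_2)-n\epsilon_n\;.
\]
Let $(\hat w,\hat\gamma)$ be a maximizer and put $\Lambda(\gamma)=\ln\int\rme^{\gamma G_n(\hat w,x)}\xi(\rmd x)$. Then $L_{\xi,n}(\hat w,\gamma)=-n\zeta(\gamma)+\Lambda(\gamma)$. Since $\zeta(\hat\gamma)\ge\zeta(\gamma_2)$, we get $\Lambda(\hat\gamma)\ge-n\epsilon_n$. The function $\Lambda$ is convex and vanishes at $0$, so $\Lambda'(\hat\gamma)\ge\Lambda(\hat\gamma)/\hat\gamma\ge-n\epsilon_n/\gamma_1$. Therefore
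\[
\partial_\gamma L_{\xi,n}(\hat w,\hat\gamma)\ge n\big(-\zeta'(\gamma_2)-\epsilon_n/\gamma_1\big)\;.
\]
The right-hand side does not depend on $\xi$ and is eventually positive. This forces $\hat\gamma=\gamma_2$.

In case \ref{it:ex4}, \eqref{eq:solvable} gives $L_{\xi,n}(\theta)\le-n\zeta(\gamma)+|\gamma|D_n(w)$. By \eqref{eq:upper} and compactness, $\limsup_n\max_Fn^{-1}L_{\xi,n}\le\max_F\ell$ a.s.\ for each nonempty closed $F\subset\Theta$. If $\thv\notin F$, this is smaller than $\ell(\thv)=\lim n^{-1}L_{\xi,n}(\thv)$, and consistency follows.
\end{proof}

\begin{remark}
In \ref{it:ex3}, $\xi$ may depend on $n$ and on the data. In particular, estimating the initial state together with $\theta$ does not help.
\end{remark}

\begin{remark}
One parameter is enough for the exact MLE to fail. Take $\Theta=\T$, $w(\theta)=\theta$ and $\gamma=\gamma(\theta)$ for a continuous function $\gamma(\cdot)$ with values in $(0,1/2)$. Then \ref{M1}--\ref{M4} hold, and $\ell_{\rm exact}(\theta)=-\zeta(\gamma(\theta))$ \emph{does not depend on $\thv$}. So $\hat\theta_{\nu,n}$ converges to the maximizing set of $\gamma(\cdot)$. For instance, with $\gamma(\theta)=(2+\operatorname{Re}\theta)/8$ it converges to $1$, whatever the true parameter. When $\gamma(\cdot)$ is constant, so is $\ell_{\rm exact}$, and our results do not decide whether the exact MLE is consistent.
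\end{remark}

\subsection{Von Mises noise}

In Example~\ref{ex:vm}, $f^\theta(u)=\rme^{\kappa\operatorname{Re}u}/I_0(\kappa)$, where $I_0(\kappa)$ is the normalizing constant.

\begin{proposition}\label{prop:vm}
For each $r$ there is a $\kappa_0>0$ with the following property. Let $\Theta=J\times[\kappa_1,\kappa_2]$ with $0<\kappa_1<\kappa_2\le\kappa_0$. Then \ref{M1}--\ref{M4} hold and, for every $\thv$ with $\kappa_\star<\kappa_2$ and every $x$, almost surely,
\[
\liminf_n\Delta(\hat\theta_{x,n},\thv)>0\qquad\text{and}\qquad\liminf_n\Delta(\hat\theta_{\nu,n},\thv)>0\;.
\]
\end{proposition}

\begin{proof}
Let $q(\kappa)=-\int\ln P(r,u)f^\theta(u)\,\nu(\rmd u)$ and $\mu(\kappa)=(\ln I_0)'(\kappa)\ge0$. These functions are continuous, with $q(0)=-\ln(1-r^2)>0$ and $\mu(0)=0$. Choose $\kappa_0$ so that $q>\delta\mu$ on $[0,\kappa_0]$. Then \ref{M2} holds, and the other assumptions are clear.

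We have $\ell_\pm(w_\star,\kappa)=\kappa C_\pm-\ln I_0(\kappa)$, where $C_\pm=\PE[\operatorname{Re}(Y_1\overline{X_1^\pm(w_\star)})]$. By Proposition~\ref{prop:filter}\ref{it:pm}, $C_+=\mu(\kappa_\star)$ and $\lambda(w_\star)=q(\kappa_\star)$. Now $\ln P(r,u)$ is a convex function of $\operatorname{Re}u$ and equals $\pm\delta$ at $u=\pm1$. Hence $\ln P(r,u)\le\delta\operatorname{Re}u$, and
\[
\delta C_-\ge\PE[\ln P(rY_1,X_1^-(w_\star))]=q(\kappa_\star)>\delta C_+\;.
\]

It follows that $\ell_-(\thv)>\ell_0(\thv)>\ell_+(\thv)$, and that $\ell_-$, $\ell_0$ and $\ell_--\lambda$ all have a positive derivative in $\kappa$ at $\thv$. Each of $\ell_{\rm cond}$ and $\ell_{\rm exact}$ dominates one of these three functions with equality at $\thv$. So neither is maximal at $\thv$, and Theorem~\ref{thm:main}\ref{it:sup} concludes the proof.
\end{proof}

\section{Two ways to recover consistency}\label{sec:positive}

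\subsection{Forgetting uniformly in the initial state}

In our examples, the limit in (C-1) exists almost surely for each $x$ and does not depend on $x$. On compact spaces, uniformity in $x$ is all that is missing: neither a rate nor uniformity in $\theta$ has to be assumed. The argument is a routine one, close to those of \cite{Win,Handy}, and we include it to mark the boundary.

\begin{proposition}
Consider an observation-driven model with compact metric state space $\mathsf X$, observation space and parameter set. Suppose that $\psi^\theta_y(x)$ and $g^\theta(x;y)>0$ are jointly continuous in $(\theta,x,y)$ and that (K-1) holds. Suppose also that, for each $\theta\in\Theta$,
\[
\operatorname{diam}\f[\theta]{Y_{-m:0}}(\mathsf X)\to0\quad\text{a.s.\ under }\thv\;.
\]
Then $\Delta(\hat\theta_{\xi,n},[\thv])\to0$ a.s.\ for every $\xi$.
\end{proposition}

\begin{proof}
The nested compact sets $\f[\theta]{Y_{-m:0}}(\mathsf X)$ shrink to a point $X_1^\theta$, and $X_1^\thv=X_1$. Let $\overline h{}^\theta_m$ and $\underline h^\theta_m$ be the maximum and the minimum of $\ln g^\theta(\cdot\,;Y_1)$ on the $m$-th set. They are continuous functions of $(\theta,Y_{-m:1})$. The expectation $\PE[\overline h{}^\theta_m-\underline h^\theta_m]$ decreases to $0$, uniformly in $\theta$ by Dini's theorem.

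All but the first $m+1$ terms of $L_{x,n}(\theta)$ lie between time shifts of $\underline h^\theta_m$ and $\overline h{}^\theta_m$. The data are ergodic by (K-1), and by uniform continuity the averages of these shifts converge uniformly in $\theta$. Hence $n^{-1}L_{x,n}(\theta)$ converges to $\PE[\ln g^\theta(X_1^\theta;Y_1)]$ uniformly in $(x,\theta)$. The MLE therefore approaches the maximizing set of this continuous function, which lies in $[\thv]$ by the theorem of \cite{DRS} recalled in the introduction.
\end{proof}

\subsection{Maximization over a grid}

The drifts of Lemma~\ref{lem:res} are too finely tuned to disturb a search over deterministic grids of subexponential size. The proof uses exponentially powerful tests, as in \cite{DMOvH}. It also shows that the existence of such tests does not make the unrestricted MLE consistent.

\begin{proposition}
In the setting of Theorem~\ref{thm:example}, let $\Theta_n\subset\Theta$ be an increasing sequence of finite deterministic sets with dense union and $\ln|\Theta_n|=o(n)$. For each $\xi$, any maximizer of $L_{\xi,n}$ over $\Theta_n$ converges a.s.\ to $\thv$.
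\end{proposition}

\begin{proof}
By Theorem~\ref{thm:example}\ref{it:ex1}, $\liminf_n\max_{\Theta_n}n^{-1}L_{\xi,n}\ge\ell(\thv)$. By compactness, it is enough to find, for each $\theta_0\ne\thv$, a neighborhood $V$ of $\theta_0$ such that $\limsup_n\max_{V\cap\Theta_n}n^{-1}L_{\xi,n}<\ell(\thv)$.

By identifiability, there are $p\ge1$ and a continuous function $H$ on $\T^p$ such that $H(Y_{1:p})$ has stationary mean $1$ under $\thv$ and $-2$ under $\theta_0$. After averaging over rotations, $H$ is rotation invariant. Under any $\theta$, $H(Y_{k+1:k+p})$ is then a function of $U_{k+1:k+p}$, whatever the initial state. Its mean is continuous in $\theta$, and hence at most $-1$ on a neighborhood $V$ of $\theta_0$.

Let $\mathcal A_n=\{\sum_{k=0}^{n-p}H(Y_{k+1:k+p})>0\}$. Under $\PP$, this event holds for all large $n$. Under $\theta\in V$ with initial law $\xi$, Hoeffding's inequality along each residue class modulo $p$ bounds its probability by $C\rme^{-2\alpha n}$, with constants $C,\alpha>0$ that do not depend on $\theta$. A change of measure gives
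\[
\PP\big(\mathcal A_n,\ L_{\xi,n}(\theta)\ge L_{\nu,n}(\thv)-\alpha n\big)\le C\rme^{-\alpha n}\;,\qquad\theta\in V\;.
\]
A union bound over $V\cap\Theta_n$ and the Borel--Cantelli lemma complete the proof.
\end{proof}

\appendix
\section{Postponed proofs}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:filter}}\label{sec:app1}

\emph{Positivity of $\lambda$.} We have $D_n(w_\star)\ge-G_n(w_\star,X_1)=-\sum_{k=1}^n\ln P(r,U_k)$, so $\lambda(w_\star)>0$ by \ref{M2}. For a general $w$, define the automorphisms
\[
F^w_u(z)=\frac w{w_\star}\,\frac{m_{ru}(z)}{m_{ru}(1)}=\frac w{w_\star}\,\frac{(z-ru)(u-r)}{(u-rz)(1-ru)}\;,\qquad u\in\T\;.
\]
Then $F^w_{U_k}(z)=\bar X_{k+1}\psi^w_{Y_k}(X_kz)$, so that $D_n(w)=D(F^w_{U_n}\circ\dots\circ F^w_{U_1})$.

We use Furstenberg's theorem (\cite{Fur}; see \cite[Theorem~1.1]{GK}) in the following form. Consider i.i.d.\ automorphisms of $\D$ with bounded $D$. Suppose that the maps in the support of their law have no common fixed point in $\D$ and no common nonempty finite invariant subset of $\T$. Then $D$ grows along their products at a positive linear rate.

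Let $w\ne w_\star$. Here the support consists of all the $F_u^w$. A common fixed point $z\in\D$ would satisfy $|m_{ru}(z)|=|z|$, that is, $|1-r\bar uz|^2=1-r^2$, for all $u$. This is impossible, since the left-hand side has average $1+r^2|z|^2$. If $z\in\T$ lies in a finite invariant set, then $u\mapsto F_u^w(z)$ is constant on $\T$ by connectedness, and hence constant as a rational function. It vanishes at $u=r$ unless $z=1$, so the set must be $\{1\}$. But $F_u^w(1)=w/w_\star\ne1$. Hence $\lambda(w)>0$.

\emph{Proof of \ref{it:pm} and \ref{it:forget}.} Write $\lambda=\lambda(w)$. By \eqref{eq:mob1} and \eqref{eq:rates}, if $y_{1:\infty}$ is $w$-regular and $x\in\T\setminus\{x^-\}$, then
\begin{equation}\label{eq:sync}
|B_m'(x)|=\rme^{-\lambda m+o(m)}\;,\qquad|B_m(x)-B_m(0)|=\rme^{-\lambda m+o(m)}\;.
\end{equation}
Also, for regular halves, $|B_m'(x^-)|=P(b_m,x^-)$ and $|(A_m^{-1})'(x^+)|=P(a_m,x^+)$ are both $\rme^{\lambda m+o(m)}$. The chain rule and the ergodic theorem then give $\PE[\ln P(rY_1,X_1^\pm)]=\mp\lambda$. Thus $G_n(w,X_1^\pm)/n\to\mp\lambda$, and $X_1^+\ne X_1^-$.

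In the same way, \ref{M2} gives $X_1\ne X_1^-(w_\star)$. By \eqref{eq:sync}, the stationary sequence $|X_k-X_k^+(w_\star)|$ tends to $0$, so it vanishes. This proves \ref{it:pm}.

By rotation invariance $X_1^-$ is uniform, so a fixed $x$ almost surely differs from it. Then \eqref{eq:sync}, applied to $x$ and to $X_1^+$, gives the two forward statements in \ref{it:forget}. For the backward statement, \eqref{eq:mob1} gives
\[
|A_m(x)-a_m|=\frac{1-|a_m|^2}{|x-A_m^{-1}(0)|}\;.
\]
The law of $A_m^{-1}(0)$ is rotation invariant, so the denominator is below $m^{-2}$ with probability $O(m^{-2})$. We conclude by the Borel--Cantelli lemma and \eqref{eq:rates}.

\emph{Proof of \ref{it:ac}.} Recall the martingale criterion for absolute continuity: if the density of $\mathbf R$ with respect to $\mathbf R'$ on the first $n$ coordinates is $\mathbf R$-a.s.\ bounded in $n$, then $\mathbf R\ll\mathbf R'$.

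Let $R_x$ be the set of $w_\star$-regular sequences $y_{1:\infty}$ with $x^-\ne x$. We have just seen that $\bP_\nu(R_x)=1$ for all $x$ and that $\int\bP_x(R_x)\,\nu(\rmd x)=1$. By rotation, $\bP_x(R_x)=1$ for all $x$. On $R_x\cap R_{x'}$, the difference $L_{x',n}(\thv)-L_{x,n}(\thv)$ has a finite limit, by \eqref{eq:sync} and because $\ln f^\thv$ is Lipschitz.

By Fatou's lemma, $\liminf_n\rme^{L_{\nu,n}(\thv)-L_{x,n}(\thv)}>0$ on $R_x$, so $\bP_x\ll\bP_\nu$. It follows that $\bP_x(R_x\cap R_{x'})=1$, and the criterion now gives $\bP_x\ll\bP_{x'}$ for all $x,x'$. Integrating in $x$ yields $\bP_\nu\ll\bP_{x'}$.

\emph{Continuity of $\lambda$.} We argue as in \cite{FK}. The sequence $Z_k=\bar X_kX_k^+(w)$ satisfies $Z_{k+1}=F^w_{U_k}(Z_k)$, with $Z_k$ independent of $U_{k:\infty}$. Its law $\pi_w$ is thus invariant for this Markov chain, and
\[
\lambda(w)=-\iint\ln P(ru,z)\,f^\thv(u)\,\nu(\rmd u)\,\pi_w(\rmd z)\;.
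\]
For each $z\in\T$, \ref{it:ac} gives $\PP(X_1z=X_1^-(w))=0$. By \eqref{eq:sync}, the distance between $Z_k$ and the chain started at $z$ tends to $0$. So $\pi_w$ is the only invariant probability. If $w_j\to w$, every weak limit point of $(\pi_{w_j})$ is invariant for the parameter $w$, by joint continuity of $F^w_u(z)$. Hence $\pi_{w_j}\to\pi_w$ and $\lambda(w_j)\to\lambda(w)$.\qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{sec:app2}

Let $H_n(\theta)$ denote the maximum over $x$ in \eqref{eq:lin}. We first show that $H_n(\theta_0)=o(n)$ a.s. Write $w=w(\theta_0)$, $\lambda=\lambda(w)$, $X_k^\pm=X_k^\pm(w)$ and
\[
h(x,y)=\ln g^{\theta_0}(x;y)-c-s\ln P(ry,x)\;.
\]
Then $H_n(\theta_0)=\max_x|\sum_{k=1}^nh(x_k,Y_k)|$, where $x_k=\f{Y_{1:k-1}}(x)$. By the choice of $c$ and $s$, $\PE[h(X_1^\pm,Y_1)]=0$. Hence the sums of $h(X_k^\pm,Y_k)$ over subintervals of $[1,n]$ are $o(n)$, uniformly in the subinterval.

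Put $\chi_k=\ln(|x_k-X_k^+|/|x_k-X_k^-|)\in[-\infty,\infty]$. By \eqref{eq:mob2}, $\chi_k=\chi_1+S_k$, where
\[
S_k=\tfrac12\big(G_{k-1}(w,X_1^+)-G_{k-1}(w,X_1^-)\big)=-\lambda k+o(k)
\]
does not depend on $x$. Let $\rho_n=\sqrt n+\max_{k\le n}|S_k+\lambda k|$, which is $o(n)$. The indices $k\le n$ split into three intervals, possibly empty.
\begin{enumerate}[label=-]
\item If $\lambda k\le\chi_1-\rho_n$, then $\chi_k\ge\sqrt n$, so $|x_k-X_k^-|\le2\rme^{-\sqrt n}$.
\item If $\lambda k\ge\chi_1+\rho_n$, then $\chi_k\le-\sqrt n$, so $|x_k-X_k^+|\le2\rme^{-\sqrt n}$.
\item At most $1+2\rho_n/\lambda$ indices remain.
\end{enumerate}
Since $h$ is bounded and uniformly continuous, $H_n(\theta_0)=o(n)$ a.s. As $H_n/n$ is bounded, we also have $\PE[H_n(\theta_0)]=o(n)$.

Choose $N$ such that $\PE[H_N(\theta_0)]<N\epsilon$ and $\PE[D_N(w)]<N(\lambda+\epsilon)$. Both $H_N(\theta)$ and $D_N(w(\theta))$ are continuous on the compact set $\Theta\times\T^N$. So the two inequalities persist when these variables are replaced by their suprema over a small neighborhood $V$ of $\theta_0$. The suprema of $H_n$ and of $D_n$ over $V$ are subadditive under concatenation of samples. Cutting $Y_{1:n}$ into blocks of length $N$, and applying the ergodic theorem to the $N$-th power of the shift, gives \eqref{eq:lin} and \eqref{eq:upper}. (For $D_n$, this is the argument of \cite[Proposition~2.1]{GK}.)\qed

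\end{document}
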